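# A TRICHOTOMY FOR LEARNING NASH EQUILIBRIA IN BIMATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate Nash equilibria (NE) can be learned quickly from payoff feedback in zero-sum games, in potential games and in rank-1 games, but not in general games. Each positive result rests on its own sufficient condition, and the boundary between the learnable and the unlearnable has been unknown.

We determine this boundary for every class of bimatrix games that is closed under limits and under restricting the players to finite menus of mixed strategies. Fix a small accuracy and a small error tolerance for the feedback. Then the number of rounds needed for the $n$-action games of the class is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$. The last case occurs exactly when the class contains arbitrarily large coordination games played alongside one fixed non-potential $2\times2$ game. A single deterministic algorithm attains the optimal order on all other classes. In particular, games of any fixed rank take $\Theta(\log n)$ rounds, whereas games whose payoff matrices differ by a rank-1 matrix take $\Theta(n)$.

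## 1 INTRODUCTION

The theory of learning Nash equilibria in large two-player games rests on two classical facts. In a zero-sum game with $n$ actions, multiplicative weights reaches an approximate equilibrium in $O(\log n)$ rounds (Freund & Schapire, 1999). In a potential game, best-response dynamics reaches one in a number of rounds independent of $n$ (Monderer & Shapley, 1996). Nothing comparable holds for unrestricted games, where $n^{2-o(1)}$ payoffs must be inspected even at constant accuracy (Göös & Rubinstein, 2018).

Progress in between has come one class at a time. Anagnostides et al. (2022) treat strategically zero-sum and near-potential games. Patris & Panageas (2024) turn to the hierarchy of Kannan & Theobald (2010), which grades a game $(A,B)$ by the rank of $A+B$. Using the factors of $A+B$, they learn rank-1 games, although such games can violate the Minty condition. They leave rank 2 open, and they ask more broadly which classes admit learning algorithms. A full answer needs a converse:

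*Is there a structural condition on a class of games that is both necessary and sufficient for learning Nash equilibria quickly?*

The closest earlier characterizations concern zero-sum games. Hanneke et al. (2021) and Holzman (2023) identify "guess the larger number" as the obstruction to the minimax theorem in infinite win-lose games. When large copies of that game are excluded, Assos et al. (2023) show that double-oracle methods find minimax equilibria, and coarse correlated equilibria in the general-sum case. The optimal dependence on the accuracy in zero-sum games is studied by Kornowski & Shamir (2024) and Karmarkar et al. (2026). For explicitly given games, low approximate rank of $A+B$ yields an approximation scheme (Alon et al., 2013). We know of no earlier classification for learning Nash equilibria in general-sum games.

**Our contributions and Technical Overview.** We answer the question for all *closed* classes, meaning those preserved by limits and by restriction to finite menus of mixed strategies. Two families of games decide the complexity (Theorem 3.7).

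| The class contains | Rounds |
|---|---|
| arbitrarily large coordination games, played alongside a fixed non-potential $2\times 2$ game | $\Theta(n)$ |
| no such family, but arbitrarily large "guess the larger number" games | $\Theta(\log n)$ |
| neither | $O(1)$ |

The learnable classes also have a direct description. Up to weighting the two players, each of their games is either nearly a potential game, or has only boundedly many profiles that *pairwise* violate monotonicity. The same boundary separates $O(n\log^2 n)$ from $\Omega(n^2)$ payoff queries. For deterministic learners with exact feedback, it separates logarithmically many rounds from polynomially many (Theorem 3.8).

The proof has three parts. The algorithm plays equilibria of small restricted games, as in the double-oracle method (McMahan et al., 2003). It sorts its plays into bins and controls regret in each bin, as in calibrated learning (Kakade & Foster, 2008). A Ramsey argument, modeled on the double-limit criterion of Grothendieck (1952), shows that some average of bins is an approximate NE.

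The second part is a structure theorem: every closed class outside the reach of this analysis contains the first family in the table.

The third part shows that this family alone can encode the search for the end of a hidden path. Coordination keeps the players on the path, and the $2\times2$ game drives them along it. As in Hirsch et al. (1989), a reverse flow beside the path removes all unwanted equilibria. Here both flows must come from a single rank-1 term.

## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb 1$ for the all-ones vector, $J$ for the all-ones matrix, and $M(x,y)=x^\top My$.

**Normal-form games.** A game $(A,B)$ has payoffs in $[-1,1]$ unless stated otherwise. A *profile* $z=(x,y)$ is a pair of mixed strategies. Its gaps are
$$\mathrm{gap}_A(z)=\max_{x'}A(x',y)-A(x,y),\qquad \mathrm{gap}_B(z)=\max_{y'}B(x,y')-B(x,y).$$
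It is an $\epsilon$-NE if both gaps are at most $\epsilon$.

**Definition 2.1 (Round complexity).** In each round a learner plays a profile $(x,y)$. It observes $Ay$ and $B^\top x$, with an adversarial error of at most $\tau$ in each coordinate. It may randomize and may use the whole history of both players. For a class $\mathcal G$, let $T_{\mathcal G}(n,\epsilon,\tau)$ be the least number of rounds in which some learner outputs an $\epsilon$-NE with probability at least $2/3$, in every game of $\mathcal G$ with at most $n$ actions per player.

Asymptotic notation refers to $n\to\infty$. Hidden constants may depend on $\mathcal G$, $\epsilon$ and $\tau$.

### 2.2 CLOSED CLASSES OF GAMES

**Definition 2.2 (Closed class).** A *minor* of $(A,B)$ is a game $(XAY^\top,XBY^\top)$, where $X$ and $Y$ are row-stochastic matrices with any number of rows. A class is *closed* if it contains all minors of its games, and all limits of its games of a fixed size.

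Zero-sum games, exact potential games and games of rank at most $r$ form closed classes.

For profiles $z=(x,y)$ and $z'=(x',y')$, define their *interaction* under $M$ as
$$q_M(z,z')=M(x-x',\,y-y').$$
Thus $|q_A|,|q_B|\le4$. A game is monotone if $q_A+q_B\le0$ everywhere, and is an exact potential game if $q_A=q_B$. A *$\delta$-clique for $M$* is a set of profiles in which every pair satisfies $q_M>\delta$.

**Definition 2.3 (Tameness).** Let $k\ge2$. A game is *$(k,\delta)$-tame* if, for some $t\in[0,1]$, one of the following holds.

- **(M)** The matrix $tA+(1-t)B$ has no $\delta$-clique of size $k$.
- **(P)** Every pair of profiles satisfies $|tq_A-(1-t)q_B|\le\delta$.

A class is *tame* if for every $\delta>0$ there is a $k$ such that all its games are $(k,\delta)$-tame.

**Definition 2.4 (Races).** A *$\delta$-race* of length $k$ is a sequence of profiles $(x_i,y_i)_{i\le k}$ such that, whenever $i>j$ and $i'<j'$,
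$$A(x_i,y_j)\ge A(x_{i'},y_{j'})+\delta,\qquad B(x_i,y_j)\le B(x_{i'},y_{j'})-\delta .$$

**Definition 2.5 (The two obstructions).** Each family below has one game for every $K\ge1$. The constants $\alpha,\beta>0$ and all other parameters are independent of $K$.

- In a *larger-number family*, both action sets are $[K]$. The payoffs at $(i,j)$ are $a+\alpha\mathbf 1[i\ge j]$ and $b+\beta\mathbf 1[i<j]$.
- In a *twisted coordination family*, both action sets are $[K]\times\{\pm1\}$. The payoffs at $((i,\xi),(j,\zeta))$ are
$$\alpha\big(\mathbf 1[i=j]+\varphi(\xi,\zeta)\big)\quad\text{and}\quad\beta\big(\mathbf 1[i=j]+\psi(\xi,\zeta)\big).$$
Here $\varphi,\psi$ are bi-affine functions whose coefficients of $\xi\zeta$ differ. Equivalently, the $2\times2$ game $(\varphi,\psi)$ has no exact potential.

### 2.3 BASIC BACKGROUND

**Hedge.** Given gain vectors in $[-1,1]^n$, Hedge with step $\delta$ weights each action by $\exp(\delta\cdot\text{total past gain})$. On any sequence of length $L$ its average regret is at most $\ln n/(\delta L)+\delta/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled).

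**Homogeneous sequences.** A sequence of profiles $(x_i,y_i)$ is *$\delta$-homogeneous for $M$*, with values $(m_<,m_=,m_>)$, if $M(x_i,y_j)$ is within $\delta$ of $m_<$, $m_=$ or $m_>$ according as $i<j$, $i=j$ or $i>j$.

**Fact 2.6.** For all $\delta,p,\ell$ there is an $R$ with the following property. Given $p$ sequences of $R$ profiles, each with a matrix whose entries lie in $[-1,1]$, there are $\ell$ indices on which all $p$ sequences are $\delta$-homogeneous.

This follows from the theorem of Ramsey (1930). Color each pair $i<j$ by the rounded values of $M(x_i,y_j)$, $M(x_j,y_i)$ and $M(x_i,y_i)$ for all the sequences. Take a monochromatic set and discard its last index.

## 3 CLASSIFYING THE LEARNABLE GAMES

This section presents the algorithm and the results. Proofs of the examples and lemmas are in Appendices A and B.

### 3.1 TECHNICAL CHALLENGES

One might expect learnability to be governed by the rank of $A+B$ or of $A-B$. Two examples show otherwise.

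**Example 3.1 (High rank can be easy).** Games with $\operatorname{rank}(A+B)\le r$ form a tame class. So do games with $A+B=-XY^\top$, where $X,Y$ are row-stochastic. In the latter, each action selects a random resource, and the players lose one unit in total when they collide. Their rank is unbounded.

**Example 3.2 (Low rank can be hard).** The twisted coordination family with payoffs $\frac12(\mathbf 1[i=j]\pm\xi\zeta)$ has $\operatorname{rank}(A-B)=1$. It also has $A+B=+XY^\top$, which differs from Example 3.1 only in sign. Hence no parameter of $A+B$ that is invariant under negation can characterize learnability.

### 3.2 MAIN RESULTS

We proceed in three steps: an algorithm for tame classes, a structure theorem, and lower bounds for the two obstructions.

Fix $\epsilon\in(0,1]$ and set
$$\theta=\epsilon/100,\qquad\gamma=\theta^2,\qquad\delta=\theta^3/100=10^{-8}\epsilon^3.\tag{1}$$
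Assume $\tau\le\delta$, and clip all observations to $[-1,1]$. Once $x$ and $y$ have been played, in any rounds, $A(x,y)$ and $B(x,y)$ are known to within $\delta$. The algorithm uses three primitives.

- **Test.** Play a profile, and accept it if both observed gaps are at most $\epsilon-2\delta$. Only $\epsilon$-NE are accepted, and every $(\epsilon/2)$-NE is accepted.
- **Menu equilibrium.** Given a finite menu of played strategies for each player, compute an exact NE of the estimated payoff table. At the resulting profile, no menu strategy gains more than $2\delta$.
- **Representatives.** Given a list $\mathcal Y$ of played column strategies, group the rows by their observed payoffs against $\mathcal Y$, rounded down to multiples of $\delta$. Choose and play one row from each of the at most $(3/\delta)^{|\mathcal Y|}$ groups. Against any mixture of $\mathcal Y$, a row and its representative earn within $3\delta$ of each other. Columns are treated symmetrically.

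> **Algorithm 1: Universal learner.** Run the following five routines in turn, one round at a time. Return the first profile accepted by a test.
>
> - **Best response.** Keep a pure profile and test it. On rejection, a player whose observed gap is too large switches to an observed best response. Repeat.
> - **Column search.** Keep a column menu $\mathcal Y$, initially one played column. Use the representatives for $\mathcal Y$ as the row menu, and test a menu equilibrium $(x,y)$. On rejection, play an observed best response to $x$ and add it to $\mathcal Y$. Repeat.
> - **Row search.** The same, with the players exchanged.
> - **Algorithm 2 with Hedge menus.**
> - **Algorithm 2 with representative menus.**

> **Algorithm 2: Bins.** For phases $r=1,2,\dots$:
>
> 1. Empty all bins and reset the menus.
> 2. Play a menu equilibrium $(x,y)$. Its *signature* is the list of estimates of $M(x,y)$, $M(x_s,y)$ and $M(x,\bar y_s)$, for $M\in\{A,B\}$ and $s<r$, each rounded to the nearest multiple of $2\delta$. Put $(x,y)$ and its observed payoff vectors in the bin of that signature.
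> 3. If either player's observed average regret over this bin exceeds $3\gamma$, update the menus and return to step 2.
> 4. Let $(x_r,y_r)$ be any member of this bin, and let $(\bar x_r,\bar y_r)$ be the average of the bin. For every nonempty $S\subseteq[r]$, test the average of $(\bar x_s,\bar y_s)$ over $s\in S$.
>
> *Hedge menus* contain, for every possible signature, the strategy obtained by running Hedge with step $\delta$ on the payoff vectors in that bin.
>
> *Representative menus* start with one action each. Each update adds representatives for the list of the opponent's strategies played in step 2 so far in this phase.
>
> Every new menu strategy is played once.

The algorithm is given neither the class nor $k$ nor $t$.

**Lemma 3.3 (Upper bounds).** *With $\delta$ as in (1), suppose the game is $(k,\delta)$-tame. Then Algorithm 1 returns an $\epsilon$-NE within $O_{k,\epsilon}(\log n)$ rounds. If the game also has no $\delta$-race of length $k$, then $O_{k,\epsilon}(1)$ rounds suffice.*

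The next lemma shows that each hypothesis can fail for only one reason.

**Lemma 3.4 (Structure).** *Let $\mathcal G$ be closed.*

1. *If $\mathcal G$ is not tame, it contains a twisted coordination family.*
2. *If, for some $\delta>0$, its games have arbitrarily long $\delta$-races, it contains a larger-number family.*

It remains to show that both families are obstacles to learning.

**Lemma 3.5.** *Let $\mathcal G$ be a closed class containing a twisted coordination family. For all sufficiently small $\epsilon$, finding an $\epsilon$-NE in $\mathcal G$ requires:*

1. *$\Omega(n^2)$ queries to payoff entries, even with randomization;*
2. *$\Omega(n)$ rounds for every fixed $\tau>0$, even with randomization;*
3. *$\Omega(n^{1/5})$ rounds for deterministic learners when $\tau=0$.*

**Lemma 3.6.** *Let $\mathcal G$ be a closed class containing a larger-number family. For all sufficiently small $\epsilon$ and every fixed $\tau>0$, we have $T_{\mathcal G}(n,\epsilon,\tau)=\Omega(\log n)$.*

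Together, the four lemmas give the classification.

**Theorem 3.7 (Main Result).** *A closed class $\mathcal G$ is tame if and only if it contains no twisted coordination family. For every sufficiently small $\epsilon>0$ and every $0<\tau\le10^{-8}\epsilon^3$,*
$$T_{\mathcal G}(n,\epsilon,\tau)=\begin{cases}\Theta(n)&\text{if $\mathcal G$ is not tame,}\\ \Theta(\log n)&\text{if $\mathcal G$ is tame and contains a larger-number family,}\\ O(1)&\text{otherwise.}\end{cases}$$
*Algorithm 1 attains the last two upper bounds for every $\epsilon\in(0,1]$.*

*Proof.* In $n$ rounds a learner can estimate every entry to within $\tau$, and hence compute a $2\tau$-NE. If $\mathcal G$ is not tame, Lemma 3.4(1) gives a twisted coordination family, and Lemma 3.5(2) gives the matching lower bound.

If $\mathcal G$ is tame, Lemma 3.3 gives $O(\log n)$ rounds. By Lemma 3.5(2), $\mathcal G$ then contains no twisted coordination family. If it contains a larger-number family, Lemma 3.6 gives the matching lower bound. Otherwise its $\delta$-races have bounded length by Lemma 3.4(2), and Lemma 3.3 gives $O(1)$ rounds. ∎

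**Theorem 3.8 (Other feedback models).** *Let $\mathcal G$ be closed. If $\mathcal G$ is tame, then for every $\epsilon>0$ an $\epsilon$-NE can be found with $O(n\log^2n)$ randomized payoff queries, or deterministically in $O(\log n)$ rounds of exact feedback. Otherwise, for all small $\epsilon$, these tasks require $\Omega(n^2)$ queries and $\Omega(n^{1/5})$ rounds, respectively.*

*Proof.* Simulate round $l$ of Algorithm 1 by sampling $O(\delta^{-2}\log(nl))$ rows from $x$ and as many columns from $y$, and reading them. By Hoeffding's inequality, the error exceeds $\delta$ with probability at most $1/(6l^2)$. These probabilities sum to less than $1/3$. The claims now follow from Lemmas 3.3–3.5. ∎

By Examples 3.1 and 3.2, games of any fixed rank take $\Theta(\log n)$ rounds, with no knowledge of the factors of $A+B$. Games with $\operatorname{rank}(A-B)\le1$ take $\Theta(n)$ rounds, the same order as arbitrary games.

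## 4 CONCLUSION

We classified all closed classes of bimatrix games by the number of rounds needed to learn an approximate Nash equilibrium. The two classical learnable families behave differently under perturbation. Zero-sum games stay learnable under any perturbation of bounded rank, whereas identical-interest games become maximally hard at rank one.

Several questions remain. Our bounds are tight in $n$, but the constants come from Ramsey's theorem and are very large; for rank 1, Patris & Panageas (2024) have a far better dependence on $\epsilon$. Our learner lets the players share information, and it would be interesting to match it with independent dynamics. With exact feedback, our lower bound covers only deterministic learners. Finally, classes that are closed only under deleting actions are not classified here.

## A APPENDIX

### A.1 THE CLASSES OF EXAMPLE 3.1

We verify (M) with $t=1/2$, for an arbitrary $\delta>0$.

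Suppose $C=(A+B)/2$ has rank at most $r$. We have $q_C(z,z')\le2\|C^\top(x-x')\|_\infty$. A $\delta$-clique therefore gives a $(\delta/2)$-separated set in the unit ball of a normed space of dimension at most $r$. Such a set has at most $(1+4/\delta)^r$ points.

Now let $A+B=-XY^\top$. A profile determines two distributions $p=X^\top x$ and $p'=Y^\top y$. It suffices to show that, among sufficiently many such pairs, some two satisfy
$$\langle p_i-p_j,\,p'_i-p'_j\rangle\ge-\delta.$$
Round all coordinates down to multiples of $\delta/8$. This changes the left side by at most $\delta$, and leaves each pair supported on at most $16/\delta$ coordinates.

By the sunflower lemma (Erdős & Rado, 1960), a long enough list of sets of bounded size has arbitrarily many members whose pairwise intersections all equal one set, the core. By pigeonhole, two of the corresponding rounded pairs agree on the core. Outside the core their supports are disjoint, so their rounded inner product is nonnegative. ∎

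### A.2 PROOF OF LEMMA 3.3

The absence of large cliques is used only through the following lemma.

**Lemma A.1.** *Suppose $M$ has no $\eta$-clique of size $k$. If a sequence of at least $2k$ profiles is $\delta$-homogeneous for $M$, then*
$$|m_<-m_>|\le\eta+4\delta,\qquad m_=\le\min(m_<,m_>)+\eta+4\delta.$$

*Proof.* Consider the three lists $(x_{2i},y_{2i-1})$, $(x_{2i-1},y_{2i})$ and $(x_i,y_i)$, for $i\in[k]$. Their pairwise interactions are at least
$$m_>-m_<-4\delta,\qquad m_<-m_>-4\delta,\qquad 2m_=-m_<-m_>-4\delta,$$
respectively. Each of these numbers is therefore at most $\eta$. The first two inequalities give the first claim. Adding the third to each of them gives the second. ∎

Any profile that Algorithm 1 returns is an $\epsilon$-NE, so it suffices to show that one routine stops in time. Let $t$ be the weight in Definition 2.3. Below, "bounded" means bounded in terms of $k$ and $\epsilon$.

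**Case 1: $t<\theta$ or $t>1-\theta$.** By symmetry, assume $t<\theta$. Then $B$ has no $9\theta$-clique of size $k$. Under (M), this is because $tq_A+(1-t)q_B\ge q_B-8\theta$. Under (P), it is because $|q_B|\le\delta+8\theta$.

Consider Column search. Let $(x_r,y_r)$ be its $r$-th menu equilibrium, and let $y'_r$ be the column added afterwards. The choice of row menu gives $\mathrm{gap}_A\le5\delta$. A rejection therefore implies $\mathrm{gap}_B>\epsilon/2=50\theta$. For $s<r$ the column $y'_s$ is in the menu, so
$$B(x_r,y'_r)>B(x_r,y_r)+50\theta-2\delta\ge B(x_r,y'_s)+50\theta-4\delta.$$
A $\delta$-homogeneous subsequence of $(x_r,y'_r)$ of length $2k$ would have $m_=-m_>>50\theta-6\delta$, contrary to Lemma A.1. By Fact 2.6, the number of iterations is bounded. Hence so is the number of rounds.

**Case 2: $\theta\le t\le1-\theta$ and (P) holds.** Put $D=tA-(1-t)B$ and $\Phi_{ij}=tA_{ij}-D_{1j}\in[-2,2]$. A row move changes $\Phi$ by $t$ times the mover's gain. A column move from $j$ to $j'$ changes it by
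$$(1-t)(B_{ij'}-B_{ij})+(D_{ij'}-D_{ij}-D_{1j'}+D_{1j}),$$
and the second term is at least $-\delta$ by (P). Every move of Best response gains more than $\epsilon-4\delta\ge50\theta$. It therefore raises $\Phi$ by at least $50\theta^2-\delta\ge\gamma$, so there are at most $4/\gamma$ moves.

**Case 3: $\theta\le t\le1-\theta$ and (M) holds.** Put $C=tA+(1-t)B$. We first bound the number of phases of Algorithm 2, for either kind of menu, and then their length.

*The number of phases is bounded.* Each true payoff recorded in a signature is within $2\delta$ of its recorded value. It therefore varies by at most $4\delta$ over a bin. Consequently, for $s<r$,
$$|C(x_s,y_r)-C(x_s,\bar y_r)|\le4\delta,\qquad|C(x_r,\bar y_s)-C(\bar x_r,\bar y_s)|\le4\delta.\tag{2}$$
The bin that ends phase $r$ has true average regret at most $3\gamma+2\delta$. Since $6\delta\le\gamma$,
$$\max_xA(x,\bar y_r)\le A(x_r,y_r)+4\gamma,\qquad\max_yB(\bar x_r,y)\le B(x_r,y_r)+4\gamma.\tag{3}$$

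After boundedly many phases, Fact 2.6 gives a set $S$ of at least $\max(2k,1/\delta)$ phases on which the three sequences
$$(x_s,y_s),\qquad(x_s,\bar y_s),\qquad(\bar x_s,\bar y_s)$$
are $\delta$-homogeneous for $C$. Call their values $c$, $c'$ and $c''$. By (2), $|c_<-c'_<|\le6\delta$ and $|c'_>-c''_>|\le6\delta$. Applying Lemma A.1 to each sequence gives
$$c_=\le c_<+5\delta\le c'_<+11\delta\le c'_>+16\delta\le c''_>+22\delta\le\min(c''_<,c''_>)+27\delta.\tag{4}$$

Let $\hat z=(\hat x,\hat y)$ be the average of $(\bar x_s,\bar y_s)$ over $S$. Then $C(\hat x,\hat y)$ is the average of $C(\bar x_s,\bar y_r)$ over $S\times S$. At most a $\delta$ fraction of these terms are diagonal, so
$$C(\hat x,\hat y)\ge\min(c''_<,c''_>)-3\delta.$$
By (3) and convexity,
$$t\max_xA(x,\hat y)+(1-t)\max_yB(\hat x,y)\le c_=+\delta+4\gamma.$$
Subtracting and using (4),
$$t\,\mathrm{gap}_A(\hat z)+(1-t)\,\mathrm{gap}_B(\hat z)\le4\gamma+31\delta\le5\gamma.$$
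Both gaps are thus at most $5\gamma/\theta\le\epsilon/2$, and step 4 accepts $\hat z$. It follows that the number of signatures and the number of tests are also bounded.

*With Hedge menus, a phase takes $O(\log n)$ rounds.* When a profile enters a bin, the current Hedge strategies of that bin are in the menus. Each player's observed payoff is then at least that of their Hedge strategy, minus $4\delta$. Once a bin has $\lceil\ln n/\delta^2\rceil$ members, its observed average regrets are at most $6\delta\le3\gamma$, and the phase ends. Each step takes two rounds, and the number of bins is bounded.

*With representative menus and no $\delta$-race of length $k$, a phase takes boundedly many rounds.* The menu sizes are bounded in terms of $\delta$ and the number of steps, so it suffices to bound the size of a bin.

Suppose a bin has at least $2R/\gamma$ members and the phase continues. By symmetry, assume that the row player's observed regret exceeds $3\gamma$. Some row $i$ then has true average gain above $2\gamma$ over the bin. Gains are at most $2$, so $i$ gains more than $\gamma$ at $R$ or more members. List $R$ of them in order of arrival as $(x^1,y^1),\dots,(x^R,y^R)$.

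Let $a$ be the bin's recorded value of $A(x,y)$. Let $i_j$ be the representative of $i$ added just after $(x^j,y^j)$ was played. It imitates $i$ against $y^1,\dots,y^j$, and it is in the menu at all later steps. Hence
$$A(i_j,y^{j'})>a+\gamma-5\delta\quad(j'\le j),\qquad A(i_j,y^{j'})\le a+4\delta\quad(j'>j).$$
For a large enough bounded $R$, the sequence $(i_j,y^j)$ has a subsequence of length $2k$ that is $\delta$-homogeneous for both $A$ and $B$, and hence for $C$. Its values for $A$ satisfy $a_>-a_<\ge\gamma-11\delta\ge\gamma/2$. Lemma A.1, applied to $C$, shows that its values for $B$ satisfy
$$(1-t)(b_<-b_>)\ge t(a_>-a_<)-5\delta\ge\theta\gamma/2-5\delta=45\delta.$$
This subsequence is a $\delta$-race, a contradiction. ∎

### A.3 PROOF OF LEMMA 3.4

Fix a finite set $\mathcal T$ and a finite number of labels, called *anchors*. An *array of length $\ell$* is a game whose rows are $x_i^t$, for $t\in\mathcal T$ and $i\in[\ell]$, together with the anchor rows. Its columns are $y_i^t$ and the anchor columns. The array is *uniform* if:

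- the payoffs at $(x_i^t,y_j^{t'})$ depend only on $t$, $t'$ and the sign of $i-j$; and
- the payoffs between an anchor and $x_i^t$ or $y_i^t$ do not depend on $i$.

A uniform array is specified by a list of numbers in $[-1,1]$ whose length is independent of $\ell$. We call this list its *template*.

**Lemma A.2.** *If a closed class contains arbitrarily long arrays, then it contains uniform arrays of all lengths with one common template. Each is a limit of subarrays of the given arrays.*

*Proof.* Apply pigeonhole to the payoffs involving anchors, and Fact 2.6 to the sequences $(x_i^t,y_i^{t'})$. For every $\ell$, this gives a subarray of length $\ell$ within $1/\ell$ of a uniform array. Take a limit point of the templates. For any fixed length, the uniform array with the limit template is a limit of subarrays, so it belongs to the class. ∎

**Part 2.** Apply Lemma A.2 to the races, with $|\mathcal T|=1$ and no anchors. The template satisfies $a_>\ge a_<+\delta$ and $b_<\ge b_>+\delta$. The rows $x_{2i}$ and the columns $y_{2j-1}$ then form a larger-number family.

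**Part 1.** Since $\mathcal G$ is not tame, there is a $\delta>0$ such that, for every $k$, some game violates both (M) and (P) at every $t$. Choose a finite $\mathcal T\subset[0,1]$ that comes within $\delta/16$ of every point of $[0,1]$.

In such a game, take for each $t\in\mathcal T$ a $\delta$-clique $(x_i^t,y_i^t)_{i\le k}$ for $tA+(1-t)B$. Take also two anchor profiles that violate (P) at $t$. These strategies define a minor, which is an array of length $k$. Pass to the uniform arrays of Lemma A.2, in which the strict inequalities persist as weak ones.

*Making both interactions positive.* Let $\alpha_t$ and $\beta_t$ be the values of $q_A$ and $q_B$ on two distinct profiles of the $t$-th sequence. Then $t\alpha_t+(1-t)\beta_t\ge\delta$. The maps $s\mapsto sq_A\pm(1-s)q_B$ are $8$-Lipschitz, so
$$\max_{t\in\mathcal T}\big(s\alpha_t+(1-s)\beta_t\big)\ge\delta/2\quad\text{for every }s\in[0,1].$$
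By the minimax theorem, some distribution $p$ on $\mathcal T$ has $\sum p_t\alpha_t>0$ and $\sum p_t\beta_t>0$. Let $\omega$ be the distribution proportional to $\sqrt p$, and put
$$\alpha=\tfrac1{16}\sum_t\omega_t^2\alpha_t>0,\qquad\beta=\tfrac1{16}\sum_t\omega_t^2\beta_t>0.$$

*Removing the order.* Given $K$, reserve two intervals of $K$ indices for each $t$. All the intervals are disjoint, and their order does not depend on $K$. Let $f_t$ enumerate the first interval increasingly, and let $g_t$ enumerate the second decreasingly. Define
$$X_i=\sum_t\frac{\omega_t}2\big(x^t_{f_t(i)}+x^t_{g_t(i)}\big),\qquad Y_j=\sum_t\frac{\omega_t}2\big(y^t_{f_t(j)}+y^t_{g_t(j)}\big).$$
In $A(X_i,Y_j)$, the terms joining different intervals do not depend on $i$, $j$ or $K$. Write $(a^t_<,a^t_=,a^t_>)$ for the values of the $t$-th sequence. Its two within-interval terms sum to $\frac{\omega_t^2}4(a^t_<+a^t_>)$ if $i\ne j$, and to $\frac{\omega_t^2}4\cdot2a^t_=$ if $i=j$. Since $\alpha_t=2a^t_=-a^t_<-a^t_>$, and likewise for $B$,
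$$A(X_i,Y_j)=\text{const}+4\alpha\mathbf 1[i=j],\qquad B(X_i,Y_j)=\text{const}+4\beta\mathbf 1[i=j].$$

*Adding the twist.* Let $s=\beta/(\alpha+\beta)$. Take the two anchor profiles $(x^{+1},y^{+1})$ and $(x^{-1},y^{-1})$ of the point of $\mathcal T$ nearest to $s$. They satisfy $|sq_A-(1-s)q_B|\ge\delta/2$, so $q_A/\alpha\ne q_B/\beta$.

Consider the minor with rows $\frac12(X_i+x^\xi)$ and columns $\frac12(Y_j+y^\zeta)$. The row player's payoff is $\alpha\mathbf 1[i=j]$ plus a function of $(\xi,\zeta)$ that does not depend on $K$. The coefficient of $\xi\zeta$ in that function is $q_A/16$. The same holds for the column player, with $\beta$ and $q_B/16$. This is a twisted coordination family. ∎

## B LOWER BOUNDS

### B.1 A GAME THAT FOLLOWS A PATH

A *track* is a directed graph that is a disjoint union of one path with at least one edge, some isolated vertices, and some cycles of length at least $8$. Its vertices are colored by $\mathbb Z_4$, and every edge raises the color by one. The path starts at a vertex $s$ of color $0$, continues to a vertex $r$, and ends at the *sink*.

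Vertices of odd color belong to the row player, and those of even color to the column player. Let $w_v=1$ for colors $0,1$ and $w_v=-1$ for colors $2,3$. For a row vertex $i$ and a column vertex $j$,
$$w_iw_j=+1\ \text{ if }j\to i,\qquad w_iw_j=-1\ \text{ if }i\to j.\tag{5}$$

The row actions are the row vertices and an outside option $o$. The column actions are an outside option $o'$, the vertex $s$, and two *lanes* $(j,\sigma)$, $\sigma=\pm1$, for every other column vertex $j$. Let $E$ be the $0/1$ matrix recording whether the vertices of two actions are adjacent; it vanishes on the outside options.

Set $\lambda=10^{-2}$ and $\mu=10^{-4}$. The *track game* has the following payoffs, which lie in $[-3,3]$.

| | $o'$ | $s$ | $(j,\sigma)$ |
|---|---|---|---|
| $A(o,\cdot)$ | $0$ | $0$ | $0$ |
| $A(i,\cdot)$ | $-0.9$ | $E_{is}-1.9+w_i$ | $E_{ij}-0.9+\sigma(\lambda+\mu w_iw_j)$ |
| $B(o,\cdot)$ | $0$ | $0.1$ | $-0.9+\sigma(\lambda/40-\lambda)$ |
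| $B(i,\cdot)$ | $0$ | $E_{is}-0.9$ | $E_{ij}-0.9+\sigma(\lambda/40-\mu w_iw_j)$ |

The matrices $A-E$ and $B-E$ do not depend on the edges. Define
$$u_o=0,\quad u_i=w_i,\qquad v_{o'}=0,\quad v_s=1,\quad v_{(j,\sigma)}=2\sigma\mu w_j.$$
Row $i$ of $A-B$ equals row $o$ plus $w_iv^\top-0.9\,\mathbb 1^\top$. Thus
$$A-B=uv^\top+(\text{a function of the row})+(\text{a function of the column}).\tag{6}$$

**Lemma B.1.** *Let $\epsilon_0=10^{-10}$. In every $\epsilon_0$-NE of a track game, the owner of the sink puts mass more than $3/4$ on it.*

*Proof.* For each player, the actions that are more than $\mu/2$ from optimal have total mass at most $2\epsilon_0/\mu=2\cdot10^{-6}$. Move this mass to a best response. Every action's payoff changes by at most $1.2\cdot10^{-5}$. In the resulting profile $(x,y)$, every supported action is therefore within $\mu$ of optimal. We show that $(x,y)$ puts mass at least $0.88$ on the sink.

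Let $\nu(p)$ be the opponent's mass on the neighbors of a vertex $p$. For this purpose we count $o$ as a neighbor of $s$. Put $\bar u=\sum w_ix_i$ and $\bar w=\sum\sigma w_jy_{(j,\sigma)}$. Both outside options earn $0$, and the other actions earn
$$\begin{aligned}
U(i)&=\nu(i)-0.9+\lambda\textstyle\sum\sigma y_{(j,\sigma)}+\mu w_i\bar w+(w_i-1)y_s,\\
V(s)&=x_o+x_r-0.9,\\
V(j,\sigma)&=\nu(j)-0.9+\sigma\big(\lambda(1/40-x_o)-\mu w_j\bar u\big).
\end{aligned}$$

**The support is local.** Comparison with the outside option shows that every supported vertex has $\nu\ge0.9-\lambda-2\mu\ge0.88$. Any three or fewer supported vertices of one player therefore have a common neighbor. Degrees are at most two, so each player supports at most two vertices. In particular, the supported vertices contain no cycle.

It also follows that some row vertex is adjacent to all supported column vertices, and that $r$ is such a vertex when $y_s>0$. Likewise, some column vertex is adjacent to all supported row vertices. Since $w_r=1$, these two vertices show that
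$$\max U\ge0.08-y_{o'},\qquad\max V\ge0.08-x_o.\tag{7}$$

**Case 1: $x_o\le1/20$ (forward flow).** By (7), first $y_{o'}=0$ and then $x_o=0$. Since $\lambda/40=2.5\mu$, we have $V(j,+)-V(j,-)\ge3\mu$. So only lane $+$ is used.

If $s$ is supported, let $p=s$. Otherwise let $p$ be a supported vertex with no supported predecessor. Then $p$ has a successor $p'$ of mass $\nu(p)\ge0.88$.

Suppose $p'$ has a successor $p''$. Then $\nu(p'')\ge\nu(p)$ and $w_{p''}=-w_p$. We use (5), and the fact that $p'$ outweighs its owner's other actions by at least $0.76$.

- If $p$ is a row vertex, then $y_s=0$ and $U(p'')-U(p)\ge2\mu w_{p'}\bar w\ge1.5\mu$.
- If $p\ne s$ is a column vertex, then $V(p'',+)-V(p,+)\ge2\mu w_{p'}\bar u\ge1.5\mu$.
- If $p=s$, then $V(p'',+)-V(s)\ge\lambda/40-\mu=1.5\mu$.

Each case contradicts the fact that $p$ is supported. Hence $p'$ is the sink.

**Case 2: $x_o>1/20$ (reverse flow).** Now $V(j,-)-V(j,+)\ge3\mu$, so only lane $-$ is used. Since $o$ is supported, $\max U\le\mu$, and (7) gives $y_{o'}>0$. Hence $V(s)\le\mu$, which implies $x_o+x_r<1$. Some row vertex other than $r$ is thus supported.

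Follow successors from that vertex until reaching a supported vertex $p$ with no supported successor. Then $p\notin\{s,r\}$, and $p$ has a predecessor $p'\ne s$ of mass $\nu(p)\ge0.88$. The vertex $p'$ has a predecessor $p''$. Again $\nu(p'')\ge\nu(p)$ and $w_{p''}=-w_p$.

- Suppose $p$ is a row vertex. If $y_s>0$, then $p'$ is adjacent to $r$, so $p''=r$. In either event $(w_{p''}-1)y_s=0$. Therefore $U(p'')-U(p)\ge-2\mu w_{p'}\bar w\ge1.5\mu$.
- If $p$ is a column vertex and $p''\ne s$, then $V(p'',-)-V(p,-)\ge2\mu w_{p'}\bar u\ge1.5\mu$.
- If $p''=s$, then $V(s)-V(p,-)\ge x_o-\lambda-\mu>\mu$.

Each case is a contradiction, so Case 2 does not occur. ∎

### B.2 EMBEDDING TRACK GAMES

**Lemma B.2.** *Let $\mathcal G$ be a closed class containing a twisted coordination family. There are $\alpha',\beta'\in(0,2]$ with the following property. Let $(A,B)$ be a track game, and let $D=m^{-2}\sum_{l=1}^ma_lb_l^\top$, where all $a_l,b_l$ have entries in $[-1,1]$. Then $\mathcal G$ contains a game*
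$$\big(\alpha'(A+D)+\mathbb 1g^\top,\ \ \beta'(B+D)+f\mathbb 1^\top\big),$$
*where $f$ and $g$ depend neither on the edges of the track nor on the vectors $a_l,b_l$.*

*Proof.* Call $XY^\top$ an *overlap matrix* if $X$ and $Y$ are row-stochastic. We use three observations.

1. If $a,b$ have entries in $[-1,1]$, then $\frac12(J+ab^\top)$ is an overlap matrix. Take the distributions $\frac12(1+a_i,1-a_i)$ and $\frac12(1+b_j,1-b_j)$.
2. $E$ is a sum of two overlap matrices. Map each column action to its vertex, and each row to its successor or to its predecessor, respectively. Where the map is undefined, use an element private to that player.
3. If the $P_l$ are overlap matrices, $c_l\ge0$ and $\sum\sqrt{c_l}\le1$, then $\sum c_lP_l$ is an overlap matrix. Give term $l$ its own block of mass $\sqrt{c_l}$, and put the remaining mass on private elements.

Let $P$ be an overlap matrix. Assign labels $\xi_i,\zeta_j\in[-1,1]$ to its rows and columns, and put $\Phi_{ij}=\varphi(\xi_i,\zeta_j)$ and $\Psi_{ij}=\psi(\xi_i,\zeta_j)$. Using product distributions on $[K]\times\{\pm1\}$, we see that
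$$\big(\alpha(P+\Phi),\ \beta(P+\Psi)\big)$$
is a minor of a game in the family. It therefore lies in $\mathcal G$.

Let $\kappa\ne0$ be the coefficient of $\xi\zeta$ in $\varphi-\psi$. For a small $\rho>0$, take
$$\xi=\rho\operatorname{sgn}(\kappa)\,u,\qquad\zeta=\rho v,\qquad c=|\kappa|\rho^2.$$
Put $\Phi^0=\Phi-\varphi(0,0)J$ and $\Psi^0=\Psi-\psi(0,0)J$. By (6), the terms in $uv^\top$ cancel in the following difference, leaving
$$c(A-B)-(\Phi^0-\Psi^0)=f_0\mathbb 1^\top-\mathbb 1g_0^\top.$$
The vectors $f_0,g_0$ have entries $O(\rho)$ and do not depend on the edges. We may therefore define
$$Q=c(A-E)+\mathbb 1g_0^\top-\Phi^0=c(B-E)+f_0\mathbb 1^\top-\Psi^0.$$
The entries of $Q$ are at most $C_0\rho$ in absolute value, where $C_0$ depends only on the family. Moreover, $Q$ has at most three distinct rows. Hence $Q$ is $C_0\rho$ times a sum of three matrices $ab^\top$ as in observation 1.

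By the three observations,
$$P=cE+(Q+3C_0\rho J)+(cD+\tfrac cmJ)$$
is an overlap matrix whenever $2\sqrt c+3\sqrt{2C_0\rho}+\sqrt{2c}\le1$. Fix $\rho\le1$ small enough for this to hold. Up to additive constants,
$$P+\Phi=c(A+D)+\mathbb 1g_0^\top,\qquad P+\Psi=c(B+D)+f_0\mathbb 1^\top.$$
Take $\alpha'=\alpha c$ and $\beta'=\beta c$. Both are at most $2$, since $\alpha,\beta\le2$ and $c\le1$. ∎

### B.3 PROOF OF LEMMA 3.5

Let $\epsilon\le\min(\alpha',\beta')\,\epsilon_0/2$. An $\epsilon$-NE of the game in Lemma B.2 is an $(\epsilon_0/2)$-NE of $(A+D,B+D)$. Put $N=\lfloor n/8\rfloor$.

**Part 1.** Take $D=0$. Let $\pi$ be a uniformly random permutation of $[N]$. Use the vertex set $[N]\times\{0,\dots,7\}$, colored by the second coordinate modulo $4$, with $s=(1,0)$. The edges are
$$(i,h)\to(i,h+1)\ \text{ for }h<7,\qquad(i,7)\to(\pi(i),0)\ \text{ for }\pi(i)\ne1.$$
This is a track with sink $(\pi^{-1}(1),7)$, and each player has at most $8N$ actions.

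The only unknown part of the game is the matrix $H_{ij}=\mathbf 1[\pi(i)=j]$, for $j\ne1$. By Lemma B.1, an $\epsilon$-NE identifies the zero row of $H$. It suffices to show that, for large $N$, a deterministic algorithm making at most $T=\lfloor N^2/100\rfloor$ distinct queries to $H$ errs with probability above $1/3$.

First, the algorithm finds few ones. Let $m=\lceil N/12\rceil$. The times at which the first $m$ ones are found determine the transcript up to that point, and hence $m$ values of $\pi$. So the probability of finding $m$ ones is at most
$$\binom Tm\frac{(N-m)!}{N!}\le\Big(\frac{eT}{m(N-m)}\Big)^m\le2^{-m}.$$
The expected number of ones found is thus at most $N/12+O(1)$.

Next, let $i=\pi^{-1}(1)$, choose $i'\ne i$ uniformly, and put $j=\pi(i')$. Exchange the values of $\pi$ at $i$ and $i'$ to obtain $\pi'$, with matrix $H'$. The pair $(\pi,\pi')$ is exchangeable. The two matrices differ only at $(i',j)$, where $H$ has a one, and at $(i,j)$, where $H'$ has a one.

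The run on $H$ queries $(i',j)$ with probability at most $1/12+o(1)$. By symmetry, the same bound holds for the run on $H'$ querying $(i,j)$. If neither event occurs, the two runs coincide, and at least one of them errs. The error probability is therefore at least $5/12-o(1)$.

**Part 2.** Use the same games. Each coordinate of a payoff vector involves at most one nonzero entry of $H$. Ignoring the contribution through $H$ of all vertices of mass at most $\tau/2$ therefore causes an error of at most $\tau$. A round can thus be answered by reading at most $2/\tau$ rows and $2/\tau$ columns of $H$. By Part 1, at least $\tau N/400$ rounds are needed.

**Part 3.** We use a resisting oracle based on orthogonal projections, a technique applied to zero-sum games by Kornowski & Shamir (2024). Take $N$ vertices of each color. Suppose a deterministic learner uses $T=\lfloor(N/324)^{1/5}\rfloor-2$ rounds, and regard its output as query $T+1$. Put
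$$m=3(T+2),\qquad d=\sqrt{4(T+1)/N}\le m^{-2}.$$

We build a path $p_0=s,p_1,\dots,p_{T+2}$ and leave all other vertices isolated. Let $\chi_p$ be the indicator vector of the actions of vertex $p$. Choose any $p_1$ of color $1$, and set $\tilde\chi_0=\chi_{p_0}$ and $\tilde\chi_1=\chi_{p_1}$.

On receiving query $l$, consider the player who owns color $l+1$ modulo $4$. Let $\Pi$ be the orthogonal projection onto the span of that player's strategies in queries $1,\dots,l$. The vectors $\chi_p$ are orthogonal and have squared norm at most $2$, so
$$\sum_p\|\Pi\chi_p\|_2^2\le2(T+1).$$
At least $N/2$ vertices of this color are unused. Choose $p_{l+1}$ among them with $\|\Pi\chi_{p_{l+1}}\|_2\le d$, and set $\tilde\chi_{l+1}=(I-\Pi)\chi_{p_{l+1}}$.

The matrix $E$ is the sum, over the edges, of the outer products of the two endpoint indicators. Define $\tilde E$ by using the vectors $\tilde\chi_l$ instead. Then $D=\tilde E-E$ is a sum of $m$ terms $d\,ab^\top$, where $a,b$ have entries in $[-1,1]$. Since $d\le m^{-2}$, Lemma B.2 applies to $D$.

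Query $l$ is orthogonal to every $\tilde\chi_{l'}$ with $l'>l$. Its exact answer in the final game therefore depends only on $\tilde\chi_0,\dots,\tilde\chi_{l+1}$. These have already been chosen, so the oracle can answer consistently.

The output puts mass at most $d$ on the sink $p_{T+2}$, because it is orthogonal to $\tilde\chi_{T+2}$. On the other hand, the entries of $D$ are at most $1/m$ in absolute value. For large $N$, a correct output would thus be an $\epsilon_0$-NE of the track game. This contradicts Lemma B.1. ∎

### B.4 PROOF OF LEMMA 3.6

Assume $\tau\le1/2$ and $\epsilon<\min(\alpha,\beta)/4$. Let $h=\lfloor\log_2n\rfloor$. Choose a uniformly random chain
$$[2^h]=R_0\supset R_1\supset\dots\supset R_h,\qquad|R_l|=2^{h-l}.$$
The *level* of an action is the largest $l$ for which it lies in $R_l$. The players play the larger-number game on levels. This game is a minor of a member of the family.

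The oracle keeps an index $l$, initially $0$, and has examined only $R_0,\dots,R_l$. On a query $(x,y)$, it increases $l$ until $x(R_l)+y(R_l)\le\tau/2$ or $l=h$. It then answers as if all levels were capped at $l$. Capping changes only the entries in $R_l\times R_l$, each by at most $2$, and changes nothing if $l=h$. So the error is at most $\tau$.

Given the history, the rest of the chain is still uniform. By Markov's inequality, a query raises $l$ by more than $g$ with probability at most $4\cdot2^{-g}/\tau$. The expected increase per query is therefore $O(\log(2/\tau))$.

Treat the output as one more query, and suppose $l<h$ afterwards. Then either player can win with probability at least $3/4$ by switching to the element of $R_h$. At the output, one of them wins with probability at most $1/2$. That player's gap is at least $\min(\alpha,\beta)/4>\epsilon$.

A correct learner must therefore drive $l$ to $h$ with probability at least $2/3$. This takes $\Omega(h/\log(2/\tau))=\Omega(\log n)$ rounds. ∎
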